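\documentclass[a4paper,10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{ass}[lem]{Assumption}
\newtheorem{defn}[lem]{Definition}
\newtheorem{remark}[lem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\Lw}{\mathcal L^w}
\newcommand{\sC}{\mathscr C}
\newcommand{\sD}{\mathscr D}
\newcommand{\sI}{\mathscr I}
\newcommand{\sW}{\mathscr W}
\newcommand{\En}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A second eigenvector transition, at tail exponent $1/8$,\\ in the heavy-tailed random conductance model}
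\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Dirichlet Laplacian in a large box of $\Z^d$, $d\ge2$, with bounded i.i.d.\ conductances whose distribution function $F$ is smooth and regularly varying at zero with index $\gamma\in(0,1/4)$. Its first eigenvectors are known to localize. We ask what has become of the eigenfunctions of the homogenized operator, and find a second transition. For $\gamma>1/8$ every homogenized eigenspace is, with high probability, close to a span of true eigenvectors of the same dimension. For $\gamma<1/8$ all eigenvectors are asymptotically orthogonal to every macroscopic profile. In that phase a simple homogenized eigenvalue broadens into a Lorentzian line shared by $n^{d(1-8\gamma)+o(1)}$ eigenvectors. If $F(a)\sim ca^{1/8}$, the squared coefficients of its eigenfunction converge in law to the Aldous--Pitman fragmentation at an explicit time.
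\end{abstract}

\section{Introduction}
Attach i.i.d.\ positive conductances $w_{xy}=w_{yx}$ to the edges of $\Z^d$, $d\ge2$, and put
\[
(\Lw f)(x)=\sum_{y\sim x}w_{xy}\bigl(f(y)-f(x)\bigr).
\]
We are concerned with the eigenvalue problem
\begin{equation}\label{eq:problem}
-\Lw\psi=\lambda\psi\ \text{ on }B_n=[-n,n]^d\cap\Z^d,\qquad \psi=0\ \text{ off }B_n,
\end{equation}
for large $n$, when $\Pr[w\le a]$ behaves like $a^\gamma$ near zero.

The bottom of the spectrum changes its nature at $\gamma=1/4$. For $\gamma>1/4$ the first eigenvalues are of order $n^{-2}$, and the eigenvectors converge to eigenfunctions of the continuum Laplacian \cite{FHS,NSS}. For $\gamma<1/4$ Flegel \cite{Fle1,Fle2} proved that, for fixed $k$, the $k$th eigenvector concentrates at the site with the $k$th smallest value of $\pi_x=\sum_{y\sim x}w_{xy}$. Such sites are called traps.

The random walk, however, converges to Brownian motion for every $\gamma$ \cite{ABDH}, and the resolvent homogenizes away from the spectrum \cite{Fag}. A continuum eigenfunction is therefore still a superposition of eigenvectors of \eqref{eq:problem} with nearly equal eigenvalues. These results do not say how many eigenvectors take part, and for $\gamma<1/4$ there are polynomially many candidates. \emph{Is a homogenized eigenfunction still close to an eigenvector?}

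We show that the answer changes at $\gamma=1/8$, in every dimension $d\ge2$. The exponent can be guessed as follows. After multiplication of the operator by $n^2$, the traps contribute about $n^{d-4d\gamma}$ levels per unit of energy. Each is coupled to a normalized extended function with strength $n^{-d/2}$. The coupling exceeds the level spacing when $\gamma<1/8$. For simple homogenized eigenvalues we also determine how the eigenfunction is shared among the eigenvectors at and below this threshold. The threshold differs from the exponent $d/(8d-4)$ that governs the local limit theorem for the constant-speed walk \cite{BKM}.

The mechanism is known in mean-field models. The closest rigorous work is that of Aizenman, Shamis and Warzel \cite{ASW}. They found a hybridization transition for the extended state of the Anderson model on the complete graph and described it through the Stieltjes transform of a Poisson process, see also \cite{AW}. We adopt this description. One level coupled to independent random levels is studied in physics as a doorway state or a random arrowhead matrix. For that model, the law of a single overlap is computed in \cite{KGA} and the line shape in \cite{Dub}.

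In those models the reduction to a scalar equation with independent terms is exact. On the lattice it is the main difficulty. Traps of many shapes occur, they interact through a degenerate random medium, and we cannot bound the resulting level shifts by the level spacing. We deal with this by removing one trap at a time. The remaining environment shifts its level by a small amount that is real up to a negligible error, and this hardly changes the \emph{law} of the level. The necessary bounds follow the method of Aizenman and Molchanov \cite{AM}. They enter a differential equation for characteristic functions in the manner of Tikhomirov \cite{Tik}. No rate of homogenization is needed.

\subsection*{Model and main objects}
Let $F(a)=\Pr[w\le a]$ and $N=|B_n|$. The norm and scalar product of $\ell^2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and functions on subsets of $\Z^d$ are extended by zero. We write $\lambda_1^{(n)}\le\dots\le\lambda_N^{(n)}$ for the eigenvalues of \eqref{eq:problem} and $\psi_k^{(n)}$ for orthonormal eigenvectors. Equip $Q=(-1,1)^d$ with the uniform probability measure. For $f\in C(\overline Q)$ let
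\[
f^{(n)}(x)=N^{-1/2}f\bigl(x/(n+1)\bigr)\qquad(x\in B_n).
\]
By \cite[Theorem 1.1]{ABDH} there is a constant $\sigma>0$ such that, in almost every environment, the diffusively rescaled walk with generator $\Lw$ started at $0$ converges to Brownian motion with generator $\sigma\sum_i\partial_i^2$. The Dirichlet eigenvalues and eigenfunctions of $-\sigma\sum_i\partial_i^2$ in $Q$ are called \emph{homogenized}.

\begin{defn}[Overlaps]
Let $\varphi$ be the normalized eigenfunction of a simple homogenized eigenvalue, for instance the lowest one. Its overlaps are $p_k^{(n)}=\langle\varphi^{(n)},\psi_k^{(n)}\rangle^2$. In a multiple eigenspace of \eqref{eq:problem} we choose the basis so that at most one overlap is nonzero.
\end{defn}

\begin{defn}[Aldous--Pitman law]\label{def:AP}
Let $Z,Z_1,Z_2,\dots$ be independent standard normal variables. For $t>0$, $\mathrm{AP}_t$ is the law of the decreasing rearrangement of
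\[
\frac{t^2}{t^2+Z_1^2+\dots+Z_{j-1}^2}-\frac{t^2}{t^2+Z_1^2+\dots+Z_j^2}\qquad(j\ge1).
\]
\end{defn}
This is the law of the fragment masses of the Brownian continuum random tree cut at rate $t$. It is also the law of the jumps of a $\frac12$-stable subordinator on $[0,t]$ conditioned to end at $1$ \cite{AP}.

\section{Main results}
\begin{ass}\label{ass}
We have $d\ge2$ and $0<w\le1$. On some interval $(0,a^*)$ the function $F$ is $C^2$ with $F'>0$, and $aF''(a)/F'(a)\to\gamma-1$ as $a\downarrow0$, where $\gamma\in(0,1/4)$.
\end{ass}
Then $F$ varies regularly at zero with index $\gamma$. The basic example is $F(a)=a^\gamma$. The transition is governed by
\[
q_n=n^{d/2}F(n^{-2})^{2d}=n^{d(1-8\gamma)/2+o(1)}.
\]

\begin{thm}\label{thm1}
Let Assumption \ref{ass} hold. The following limits hold in probability.
\begin{enumerate}
\item[(i)] Suppose that $q_n\to0$, as is the case for $\gamma>1/8$. Let $E$ be a homogenized eigenvalue of multiplicity $r$. Then there are $r$ orthonormal eigenvectors of \eqref{eq:problem} whose eigenvalues satisfy $n^2\lambda\to E$ and whose span $\mathcal V_n$ satisfies $\operatorname{dist}(\varphi^{(n)},\mathcal V_n)\to0$ for every eigenfunction $\varphi$ of $E$.
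\item[(ii)] Suppose that $q_n\to\infty$, as is the case for $\gamma<1/8$. Then
\[
\max_{1\le k\le N}\bigl|\langle f^{(n)},\psi_k^{(n)}\rangle\bigr|\to0\qquad\text{for every }f\in C(\overline Q).
\]
Moreover, there are random sets $\sI\subset B_n$ with $|\sI|\le n^{d(1-4\gamma)+o(1)}$ such that, for every $K$, the norm $\|\psi_k^{(n)}\|_{\ell^2(B_n\setminus\sI)}$ tends to zero uniformly over all $k$ with $\lambda_k^{(n)}\le Kn^{-2}$.
\end{enumerate}
\end{thm}

For a homogenized eigenvalue $E$ we define a density of trap levels, a line width and their product by
\begin{equation}\label{eq:scales}
\rho=N\,\frac{\Gamma(1+\gamma)^{2d}}{\Gamma(2d\gamma)}\,E^{2d\gamma-1}F(n^{-2})^{2d},\qquad
\Delta=\frac{E^2\rho}{N},\qquad\kappa=\rho\Delta .
\end{equation}
Thus $\rho=n^{d(1-4\gamma)+o(1)}$ and $\Delta=n^{-4d\gamma+o(1)}$. We also put
\[
t_n=\sqrt{2\pi\kappa}\,\Bigl(\frac{2\sqrt2}{\pi}\Bigr)^d\sim\sqrt{2\pi}\,\Bigl(\frac4\pi\Bigr)^d\,\frac{\Gamma(1+\gamma)^{2d}}{\Gamma(2d\gamma)}\,E^{2d\gamma}\,q_n .
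\]

\begin{remark}
The eigenvectors in Theorem \ref{thm1}(i) have index at least of order $\rho$. Indeed, the number of even sites with $n^2\pi_x\le E/2$ is of order $\rho$, and their indicator functions span a test space for the min-max principle.
\end{remark}

\begin{thm}\label{thm2}
Let Assumption \ref{ass} hold and let $E$ be a simple homogenized eigenvalue.
\begin{enumerate}
\item[(i)] Suppose that $t_n\to t\in(0,\infty)$, as is the case for $F(a)\sim ca^{1/8}$. Then the decreasing rearrangement of $(p_k^{(n)})_k$ converges in distribution, in $\ell^1$, to $\mathrm{AP}_t$.
\item[(ii)] Suppose that $t_n\to\infty$. Then there are random $E_n$, converging to $E$ in probability, such that weakly in probability
\[
\sum_kp_k^{(n)}\delta_{(n^2\lambda_k^{(n)}-E_n)/\Delta}\to\frac{dy}{y^2+\pi^2},\qquad
\sum_kp_k^{(n)}\delta_{t_n^2p_k^{(n)}}\to\operatorname{Law}(Z^2).
\]
\end{enumerate}
\end{thm}

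\begin{cor}\label{cor}
In the setting of Theorem \ref{thm2}(ii), let $\alpha\in(0,1)$ and let $K_n$ be the least number of overlaps whose sum is at least $\alpha$. Define $a$ by $\Pr[|Z|>a]=\alpha$. Then $K_n/t_n^2\to\E[Z^{-2};|Z|>a]$ in probability.
\end{cor}

Theorem \ref{thm1} is proved in Section \ref{sec:main}. Theorem \ref{thm2} and the corollary are proved in Section \ref{sec:overlaps}.

\section{Auxiliary spectral problems}
Let $H$ be the operator $-n^2\Lw$ on $\ell^2(B_n)$. Fix a homogenized eigenvalue $E$ and an orthonormal basis $\Phi=(\varphi_1,\dots,\varphi_r)^\top$ of its eigenspace. Choose $\delta_0\in(0,E/4)$ so that no other homogenized eigenvalue lies within $2\delta_0$ of $E$. The constants $c,C>0$ may change from line to line. We write $a\prec b$ for $a\le n^{o(1)}b$, and ``whp'' for ``with probability tending to one''. Set
\[
\ell=e^{\sqrt{\log n}},\qquad\theta=\ell n^{-2}.
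\]
Then $\ell\prec1$, while $\ell$ eventually exceeds every power of $\log n$.

\subsection{Decomposition of the lattice}
Fix a small $a_0>0$, and call a site bad if one of its edges has $w\le a_0$. Form the clusters of bad sites under $\ell^\infty$-adjacency, and add to each cluster the finite components of its complement. Any two of the resulting sets are nested or disjoint. For small $a_0$, a Peierls argument shows that each lies in a finite maximal one, which we call a \emph{pocket}. It also shows that the diameter of the pocket containing a given site has an exponential tail.

Let $\sC$ be the complement of the pockets. For a pocket $P$ let $\partial P$ be the set of sites at $\ell^\infty$-distance one from $P$. This set is contained in $\sC$ and is connected in $\Z^d$ \cite{Kes,Tim}. In particular $\sC$ is connected. Every edge with $w\le a_0$ has both ends in the same pocket. The stationary field
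\[
b(y)=1+\sum_{P:\,y\in\partial P}|P\cup\partial P|^2
\]
has finite moments of all orders.

\begin{defn}
Let $\sD$ be the set of sites joined to $\sC$ by edges with $w>\theta$. Put $\sD_n=\sD\cap B_n$ and $\sI=B_n\setminus\sD$. Let $\sW$ be the set of edges with $w\le\theta$ that have an end in $\sI$. A pocket is \emph{active} if it meets $\sI$. An active pocket $P$ is \emph{simple} if its edges with $w\le1/n$ are exactly the $2d$ edges at one site $x_P\in B_{n-1}$.
\end{defn}

A finite nonempty set has at least $2d$ boundary edges, with equality only for a single site. Hence an active pocket contains at least $2d$ edges with $w\le\theta$. In a simple pocket the edges of $\sW$ are exactly those at $x_P$.

\begin{lem}\label{lem:geo}
Whp all pockets meeting $B_{2n}$ have diameter at most $\log^2n$, we have $\sum_{y\in B_{2n}}b(y)^{d+1}\le CN$ and $|\sI|+|\sW|\prec\rho$, and at most $\rho n^{-c}$ active pockets are not simple. Moreover, $(NF(\theta)^{2d})^{-1}\sum_{P\text{ simple}}\delta_{x_P/n}$ converges in probability to the uniform law on $Q$.
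\end{lem}
\begin{proof}
The first two claims follow from the exponential tail and the ergodic theorem. An active pocket that is not simple contains either $2d$ edges with $w\le\theta$ and a further edge with $w\le1/n$, or a site of $B_n\setminus B_{n-1}$ with all edges at most $\theta$. The expected number of such pockets with diameter at most $\log^2n$ is therefore $\prec NF(\theta)^{2d}(F(1/n)+1/n)$. Note that $NF(\theta)^{2d}=\rho n^{o(1)}$.

The events that all edges at a site are at most $\theta$ have probability $F(\theta)^{2d}$ and finite range of dependence. By Chebyshev's inequality, their number in each macroscopic cube is asymptotic to its mean. The remaining claims follow.
\end{proof}

\subsection{The operator with detached traps}
We work on the event of Lemma \ref{lem:geo}. Let $H_0$ be obtained from $H$ by setting the conductances in $\sW$ to zero. Then $H_0=A\oplus A'$ on $\ell^2(\sD_n)\oplus\ell^2(\sI)$. The operator $A'$ is a direct sum of Laplacians, possibly with killing, of connected graphs that lie in single pockets and have conductances at least $\ell$. Its nonzero eigenvalues are therefore at least $\sqrt\ell$.

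Write $\|f\|_{(p)}=(N^{-1}\sum|f|^p)^{1/p}$. For real $f\in\ell^2(\sD_n)$ put $\En(f)=N^{-1}\langle f,Af\rangle$. Define $\hat f=f$ on $\sC$, and $\hat f=\max_{\partial P}f$ on each pocket $P$. Since $\partial P$ is connected,
\[
\sum_e|\nabla_e\hat f|^p\le C\sum_{y,y'\in\sC,\ y\sim y'}b(y)|f(y)-f(y')|^p\qquad(1\le p\le2).
\]
Let $p_0=2d/(d+1)$, with Sobolev conjugate $p_1=2d/(d-1)>2$. The Sobolev and H\"older inequalities give
\begin{equation}\label{eq:sob}
\|\hat f\|_{(p_1)}\le C\|n\nabla\hat f\|_{(p_0)}\le C\En(f)^{1/2},\qquad\|n\nabla\hat f\|_{(2)}^2\prec\En(f).
\end{equation}
Each site of $P\cap\sD$ is joined to each site of $\partial P$, inside $P\cup\partial P$, by edges with $n^2w>\ell$. Hence
\begin{equation}\label{eq:poinc}
\|(f-\hat f)\one_{\sD}\|_{(2)}^2\le\ell^{-2/3}\En(f).
\end{equation}
The support of $\hat f$ contains only $o(N)$ sites outside $\sD$. So \eqref{eq:sob}, \eqref{eq:poinc} and the Rellich--Kondrachov theorem yield the following \emph{compactness property}: a sequence $f_n\in\ell^2(\sD_n)$ with bounded $\En(f_n)$, viewed as step functions on $Q$, is precompact in $L^2(Q)$.

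Let $f^h\in\ell^2(\sD_n)$ agree with $f$ on $\sC$ and satisfy $Af^h=0$ at the pocket sites of $\sD_n$. It minimizes $\En$ among the functions that agree with $f$ on $\sC$. Its values in $P$ are averages of its values on $\partial P\cup(P\setminus B_n)$. By \eqref{eq:poinc}, the restriction of $A$ to a pocket is bounded below by $\ell^{2/3}$. Therefore
\begin{equation}\label{eq:local}
\max_P|f-f^h|\le\ell^{-1/2}\max_P|Af|.
\end{equation}

\begin{lem}\label{lem:sup}
Let $\phi$ be $L$-Lipschitz on $\overline Q$ and zero on $\partial Q$, and put $\phi_n=\phi(\cdot/(n+1))\one_{\sD_n}$. If $A(f+\phi_n)=g$ and $\mu(k)=N^{-1}|\{\hat f>k\}|$, then
\begin{equation}\label{eq:stamp}
\max\hat f\le k+C(\|g\|_{(2d)}+L)\,\mu(k)^{1/(2d)}\qquad(k\ge0).
\end{equation}
In particular, if $Af=g$ and $x$ lies in the pocket $P$, then
\begin{equation}\label{eq:sup}
|f(x)|\le C\|g\|_{(2d)}+\ell^{-1/2}\max_P|g|.
\end{equation}
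For $x\in\sC$ the same bound holds without the last term.
\end{lem}
\begin{proof}
Let $\eta=((f-k)_+)^h$, so that $0\le\eta\le\hat\eta=(\hat f-k)_+$. Both $A\eta$ and $Af^h$ vanish in the pockets. Hence
\[
\langle\eta,Af\rangle=\langle(f^h-k)_+,Af^h\rangle\ge N\En((f^h-k)_+)\ge N\En(\eta).
\]
We have $\frac1{2d}+\frac1{p_1}=\frac12$, and $|n\nabla\phi_n|\le L$ on all edges outside $\sW$. Using $w\le1$ and \eqref{eq:sob}, we obtain
\[
N^{-1}\langle\eta,g-A\phi_n\rangle\le C(\|g\|_{(2d)}+L)\,\mu(k)^{1/2}\En(\eta)^{1/2}.
\]
Another use of \eqref{eq:sob} gives $(k'-k)\mu(k')^{1/p_1}\le C(\|g\|_{(2d)}+L)\mu(k)^{1/2}$ for $k'>k$. Stampacchia's iteration \cite[Ch.~II, Lemma B.1]{KS} turns this into \eqref{eq:stamp}. For \eqref{eq:sup}, apply \eqref{eq:stamp} to $\pm f$ with $k=0$ and $\phi=0$, and add \eqref{eq:local}.
\end{proof}

\begin{lem}\label{lem:hom}
Whp $A$ has exactly $r$ eigenvalues within $2\delta_0$ of $E$, and they converge to $E$ in probability. Their spectral subspace $\mathcal U$ has an orthonormal basis $u_1,\dots,u_r$ such that $\sqrt N\max_{\sD_n}|u_j-\varphi_j^{(n)}|\to0$ in probability.
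\end{lem}
\begin{proof}
Let $\phi$ be any homogenized eigenfunction, with eigenvalue $E'$. By stationarity and the invariance principle, $\sqrt N(e^{-H}\phi^{(n)})(\lfloor ny\rfloor)\to e^{-E'}\phi(y)$ in probability for each $y\in Q$. Bounded convergence gives $\|e^{-H}\phi^{(n)}-e^{-E'}\phi^{(n)}\|\to0$. The semigroups of $H$ and $H_0$ contract $\ell^1$ and $\ell^\infty$. So Duhamel's formula gives
\[
\|(e^{-H}-e^{-H_0})\sqrt N\phi^{(n)}\|_{(1)}\le C\ell|\sW|/N\to0 .
\]
The function inside the norm is bounded, and therefore
\begin{equation}\label{eq:approx}
\|(e^{-A}-e^{-E'})(\phi^{(n)}\one_{\sD})\|\to0\quad\text{in probability}.
\end{equation}

Pass to a subsequence along which this holds almost surely for all $\phi$. By \eqref{eq:approx}, at least $r$ eigenvalues of $A$ tend to $E$. Conversely, take normalized eigenvectors of $A$ with eigenvalues within $2\delta_0$ of $E$. After rescaling they are precompact in $L^2(Q)$, and by \eqref{eq:approx} every limit point is orthogonal to all $\phi$ with $E'\ne E$. So there are eventually exactly $r$ such eigenvalues, and we can choose the basis with $\|u_j-\varphi_j^{(n)}\|\to0$.

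Apply \eqref{eq:sup} to the eigenvectors in $\mathcal U$, together with
\begin{equation}\label{eq:interp}
\|f\|_{(2d)}\le\|f\|_\infty^{1-1/d}\|f\|_{(2)}^{1/d}.
\end{equation}
It follows that $\sqrt Nu_j$ and $\sqrt NAu_j$ are bounded. Now let $f=\pm\sqrt N(u_j-\varphi_j^{(n)}\one_\sD)$. For each $k>0$ the Cauchy--Schwarz inequality gives $\mu(k)\le N^{-1}\sum_{y:f(y)>k}b(y)\to0$. Hence \eqref{eq:stamp} gives uniform convergence on $\sC$. It extends to the pockets by \eqref{eq:local}, since their diameters are $o(n)$.
\end{proof}

Let $\mathcal G_n$ be generated by the variables $w_e\vee\theta$, which determine $\sW$, and by the conductances outside $\sW$. Everything constructed so far is $\mathcal G_n$-measurable. Given $\mathcal G_n$, the variables
\[
v_e=n^2w_e\qquad(e\in\sW)
\]
are i.i.d., with the law of $n^2w$ conditioned on $n^2w\le\ell$. It suffices to prove the theorems along subsequences on which the conclusions of Lemmas \ref{lem:geo} and \ref{lem:hom} hold almost surely. \emph{Until the end of Section \ref{sec:overlaps} we fix such a realization, and probabilities for the lattice model are conditional on $\mathcal G_n$.}

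Let $H^\perp$ and $H_0^\perp$ be the compressions of $H$ and $H_0$ to $\mathcal U^\perp$. Let $G(z)$ and $G_0(z)$ be their resolvents, extended by zero on $\mathcal U$. For $e=\{x,y\}\in\sW$, oriented so that $x\in\sI$, put $(Rf)_e=f(x)-f(y)$. With $V=\operatorname{diag}(v_e)$ we have $H=H_0+R^\top VR$. We set $M(z)=RG_0(z)R^\top$. Matrices indexed by $\sW$ are split into blocks according to the active pockets. For matrices and vectors, $|\cdot|$ is the sum of the moduli of the entries.

\begin{lem}\label{lem:green}
Uniformly in $|z-E|\le\delta_0$ we have $\|G_0(z)\|\le C$, and $|M_{P,P^c}(z)|\le n^{-c}$ for every active pocket $P$. If $P$ is simple and $y\sim x_P$, then $\|G_0(z)\delta_y\|\le n^{-1/3}$.
\end{lem}
\begin{proof}
The first bound holds because $H_0^\perp$ has no spectrum within $2\delta_0$ of $E$.

Let $f=\one_\sD R^\top\xi$, where the entries of $\xi$ have modulus at most one and vanish in $P$. Then $f$ is bounded, vanishes on $P$, and satisfies $\|f\|_{(2)}^2\le C|\sW|/N\le n^{-c}$. The function $\tilde f=G_0f$ solves
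\[
A\tilde f=z\tilde f+f-\sum_j\langle u_j,f\rangle u_j ,
\]
and the last sum is uniformly $O(\|f\|_{(1)})$. Since $\|\tilde f\|_{(2)}\le n^{-c}$, \eqref{eq:sup} and \eqref{eq:interp} first give $\|\tilde f\|_\infty\le C$. They then give $\|\tilde f\|_{(2d)}\le n^{-c}$ and $\max_P|\tilde f|\le n^{-c}$. The operator $A'$ does not connect different pockets. Choosing the phases of $\xi$, we see that each row of $M_{P,P^c}$ has absolute sum at most $n^{-c}$. The number of rows is $\prec1$.

For the last claim, we have
\[
\|G_0\delta_y\|^2\le C\langle\delta_y,A^{-1}\delta_y\rangle=C\sup_ff(y)^2/\langle f,Af\rangle.
\]
Follow the straight line from $y$ away from $x_P$ to its first site $y'\in\sC$. Its edges have $w>1/n$, so $|f(y)-f(y')|^2\prec n^{-1}\langle f,Af\rangle$. By \eqref{eq:sob}, also $f(y')^2\le Cn\sum_e|\nabla_e\hat f|^2\prec n^{-1}\langle f,Af\rangle$.
\end{proof}

\subsection{Reattaching the traps}
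For $\im z>0$ let $T(z)=(V^{-1}+M(z))^{-1}$. The resolvent identity gives
\begin{equation}\label{eq:res}
T=V-VRGR^\top V,\qquad G=G_0-G_0R^\top TRG_0 .
\end{equation}
Let $\Lambda$ be the matrix of $A$ in the basis $(u_j)$. By the Schur complement formula,
\begin{equation}\label{eq:schur}
\bigl(\langle u_j,(H-z)^{-1}u_{j'}\rangle\bigr)_{j,j'}=-h(z)^{-1},\qquad h(z)=z-\Lambda+\Delta W(z),
\end{equation}
where $W_{jj'}=-\Delta^{-1}(Ru_j)^\top T\,Ru_{j'}$. The function $W$ is a rational matrix Herglotz function: it has nonnegative imaginary part in the upper half-plane $\C_+$. Its poles are eigenvalues of $H^\perp$. To count these eigenvalues we also use $W_*=\rho^{-1}\tr(G-G_0)$.

Each of the functions $W_{jj'}$ and $W_*$ has the form $-\rho^{-1}\tr(TK)$, where
\begin{equation}\label{eq:K}
K=E^{-2}N\,Ru_{j'}(Ru_j)^\top\qquad\text{or}\qquad K=RG_0(z)^2R^\top .
\end{equation}
In both cases the entries of $K$ are bounded for $|z-E|\le\delta_0$.

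A superscript $(P)$ indicates that the edges of $\sW$ in $P$ are left detached, and $\E_P$ integrates over their conductances $v_P$ only. Block inversion gives
\begin{equation}\label{eq:block}
T=T^{(P)}+(1,-Y_P)^\top\tau_P\,(1,-Y_P),
\end{equation}
where $T^{(P)}$ is extended by zero and
\[
Y_P=M_{P,P^c}T^{(P)},\qquad\tau_P=\bigl(V_P^{-1}+R_PG^{(P)}R_P^\top\bigr)^{-1}.
\]
The matrices $T^{(P)}$, $G^{(P)}$ and $Y_P$ do not depend on $v_P$.

We need two facts about the law of the $v_e$. By Assumption \ref{ass}, the density of $\log v_e$ has logarithmic derivative in $[0,1]$ for large $n$. This implies the first.
\begin{enumerate}
\item[(F1)] Take $k$ of the variables and condition on their ratios. The logarithm of their sum, or of their maximum, has a density on a half-line containing $(-\infty,\log\ell]$. This density has logarithmic derivative in $[0,k]$, and hence is at most $k$.
\item[(F2)] The density of the sum of $2d$ of the variables, multiplied by $NF(\theta)^{2d}/\rho$, converges to $(s/E)^{2d\gamma-1}$ locally uniformly in $s>0$.
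\end{enumerate}
Fact (F2) follows from $n^{-2}F'(sn^{-2})\sim\gamma s^{\gamma-1}F(n^{-2})$, Potter's bounds and Dirichlet's integral.

\begin{lem}\label{lem:moment}
If $|z-E|\le\delta_0$ and $\im z\ge n^{-d}$, then $\E_P|\tau_P|\prec1$ and $\E|Y_P|\le n^{-c}$, uniformly in the active pocket $P$.
\end{lem}
\begin{proof}
Let $k\prec1$ be the size of the block, let $s$ be the largest entry of $v_P$, and put $J=(V_P/s)^{1/2}$. Then $\tau_P=J(s^{-1}+M')^{-1}J$, where $M'$ is symmetric, has nonnegative imaginary part, and depends on $v_P$ only through the ratios. For a real unit vector $\xi$, the function $x\mapsto-\xi^\top(x+M')^{-1}\xi$ is the Stieltjes transform of a probability measure. By the weak-type inequality for such transforms, its modulus exceeds $t$ on a set of real $x$ of measure at most $C/t$. By (F1), the conditional density of $s^{-1}$ is at most $k\ell$. Polarization gives $\Pr_P[|\tau_P|>t]\prec1/t$. Since $|\tau_P|\le n^{2d}$ by \eqref{eq:res}, we get $\E_P|\tau_P|\le\beta_n$ for some $\beta_n\prec1$.

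This argument applies whichever subset of the pockets is attached. We show by induction on the size of that subset that every block row of $T$ has expected absolute sum at most $2\beta_n$. The induction hypothesis and Lemma \ref{lem:green} give $\E|Y_P|\le2\beta_nn^{-c}\le1$. The block row of $P$ is $\tau_P(1,-Y_P)$, so its expected absolute sum is at most $\beta_n(1+\E|Y_P|)\le2\beta_n$.
\end{proof}

\subsection{A Poisson limit}
Let $(\eps_i,y_i)$ be a Poisson process on $\R\times Q$ whose intensity is Lebesgue measure times the uniform law. Define
\[
\cS(\zeta)=\lim_{L\to\infty}\sum_{|\eps_i|\le L}\frac{\Phi(y_i)\Phi(y_i)^\top}{\eps_i-\zeta}.
\]
The following facts are obtained by computing means and variances, as in the unmarked case \cite{AW}. The limit exists and is a meromorphic Herglotz function. Its law is invariant under real shifts of $\zeta$. The matrix $\cS(iL)$ has mean $i\pi$ times the identity and variance $O(1/L)$.

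For a simple pocket $P$ and $z=E_n+O(1/\rho)$ with $E_n\to E$, we replace $K_{PP}$ by a real matrix $K_P$ that does not depend on $z$. In the first case of \eqref{eq:K} we take $K_P=K_{PP}$. By Lemma \ref{lem:hom}, all its entries equal $E^{-2}(\varphi_j\varphi_{j'})(x_P/n)+o(1)$. In the second case we take $K_P=E_n^{-2}\one\one^\top$. Since $G_0\delta_{x_P}=-\delta_{x_P}/z$, Lemma \ref{lem:green} gives $K_{PP}=K_P+O(n^{-c})$. The contribution of an isolated trap will be
\[
\omega_P(v,z)=\frac1\rho\Bigl(\frac{v^\top K_Pv}{|v|-z}-\sum_ev_e(K_P)_{ee}\Bigr),\qquad v\in(0,\infty)^{2d}.
\]
For real $\lambda$ we center by $\sum_{P\text{ simple}}\E\re\omega_P(v_P,\lambda+i/\rho)$. For the entries of $W$ these numbers form a real symmetric matrix $D(\lambda)$, and
\begin{equation}\label{eq:D}
|D(\lambda)|\prec1,\qquad|D(\lambda)-D(\lambda')|\prec|\lambda-\lambda'|^{1/2}\qquad(\lambda,\lambda'\in[E-\delta_0,E+\delta_0]).
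\end{equation}
Indeed, up to a constant of size $\prec1$, each entry is the real part of the Stieltjes transform of a signed measure with total variation $\prec1$. By (F1) and (F2) this measure has a uniformly Lipschitz density on $[E/2,2E]$. So \eqref{eq:D} is the usual H\"older estimate for Cauchy integrals.

\begin{prop}\label{prop:poisson}
Put $S_\lambda(\zeta)=W(\lambda+\zeta/\rho)-D(\lambda)$ and let $E_n\to E$. Then $S_{E_n}$ converges in distribution to $\cS$, locally uniformly on $\C_+$. Jointly with this, the point process $\rho(\operatorname{spec}H^\perp-E_n)$, counted with multiplicity, converges to $\{\eps_i\}$. If also $E_n'\to E$ and $\rho|E_n-E_n'|\to\infty$, then the objects at $E_n$ and $E_n'$ converge jointly to independent limits.
\end{prop}

\begin{proof}
Consider a finite sum $X=\re\sum_l\alpha_lW_l(z_l)$. Here $\alpha_l\in\C$, each $W_l$ is an entry of $W$ or is $W_*$, and $z_l=E_n+\zeta_l/\rho$ with $\zeta_l\in\C_+$ fixed. Let $X'$ be either zero or a second such sum at $E_n'$. Let $\chi_P(v)$ be obtained from $X$ by replacing each $W_l(z_l)$ with the corresponding $\omega_P(v,z_l)$. Steps 1--4 show that
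\begin{equation}\label{eq:cf}
\E e^{iX+iX'}=e^{\Xi(1)}\,\E e^{iX'}+o(1),\qquad\Xi(t)=\sum_{P\text{ simple}}\E\bigl[e^{it\chi_P(v_P)}-1\bigr].
\end{equation}

\emph{Step 1: reduction to diagonal blocks.} Let $\eta_P$ be obtained from $X$ by replacing each $\tr(TK)$ with $\tr(\tau_PK_{PP})$. Let $\mathcal A_P$ be the event that $|Y_P|\le n^{-c_0}$ at all spectral parameters occurring in $X$ and $X'$. It is independent of $v_P$. For small $c_0$, Lemma \ref{lem:moment} gives $\Pr[\mathcal A_P^c]\le n^{-c}$. Summing over block rows, we have
\[
\tr(TK)=\sum_P\tr\bigl(\tau_P(K_{PP}-Y_PK_{P^c,P})\bigr).
\]
Lemmas \ref{lem:geo} and \ref{lem:moment} therefore give
\begin{equation}\label{eq:step1}
\E\Bigl|X-\sum_{P\text{ simple}}\eta_P\one_{\mathcal A_P}\Bigr|\le n^{-c}.
\end{equation}
On $\mathcal A_P$, \eqref{eq:block} also gives $X-X^{(P)}=\eta_P+O(n^{-c}\rho^{-1}\sum_l|\tau_P(z_l)|)$.

\emph{Step 2: the environment shifts a level by an almost real amount.} Let $P$ be simple, write $v=v_P$, and work on $\mathcal A_P$. As long as $P$ is detached, $\delta_{x_P}$ is an eigenvector with eigenvalue zero. Hence
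\[
R_PG^{(P)}(z)R_P^\top=-z^{-1}\one\one^\top+g(z),\qquad g(z)=\bigl(G^{(P)}(z;y,y')\bigr)_{y,y'\sim x_P}.
\]
For $y\sim x_P$, the vector $-R_{P^c}G_0\delta_y$ is a column of $M_{P^c,P}$. So \eqref{eq:res} and Lemma \ref{lem:green} give $\|G^{(P)}\delta_y\|\le n^{-1/3}+C|Y_P|\le n^{-c}$. By the resolvent identity,
\begin{equation}\label{eq:g}
|g(z)|\le n^{-c},\qquad|g(z)-g(z')|\le n^{-c}|z-z'|
\end{equation}
whenever $z,z'$ are among our spectral parameters and their conjugates. In particular, the real matrix $g_0=\re g(z_1)$ satisfies $g(z_l)=g_0+O(n^{-c}/\rho)$. Put
\[
\tilde s=\one^\top(V_P^{-1}+g_0)^{-1}\one,\qquad\tilde v=v\,\tilde s/|v|,\qquad\Omega=(1+\rho|\tilde s-E_n|)^{-1}.
\]
For fixed ratios of $v$ and $s=|v|$, the Neumann series gives
\begin{equation}\label{eq:shift}
\tilde s=s(1+O(n^{-c})),\qquad d\tilde s/ds=1+O(n^{-c}).
\end{equation}
With $\tilde V=(V_P^{-1}+g(z))^{-1}=V_P+O(n^{-c})$, the Sherman--Morrison formula reads
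\[
\tau_P(z)=\tilde V-\frac{\tilde V\one\one^\top\tilde V}{\one^\top\tilde V\one-z}.
\]
At $z=z_l$ the denominator is $\tilde s-z_l+O(n^{-c}/\rho)=(\tilde s-z_l)(1+O(n^{-c}))$. Consequently
\begin{equation}\label{eq:step2}
\eta_P=\chi_P(\tilde v)+O(n^{-c}\Omega),\qquad X-X^{(P)}=\chi_P(\tilde v)+O(n^{-c}\Omega).
\end{equation}
We have $|\chi_P(\tilde v)|\le C\Omega$ if $|v|\in[E/2,2E]$, and $|\chi_P(\tilde v)|+\Omega\prec1/\rho$ otherwise. By (F1), (F2) and \eqref{eq:shift},
\begin{equation}\label{eq:Omega}
\E_P\Omega\prec1/\rho,\qquad\E_P\Omega^{3/2}\le C/(NF(\theta)^{2d}).
\end{equation}
The same bounds with $g_0=0$ give $\sum_P\E|\chi_P(v_P)|\prec1$ and $\sum_P\E\chi_P(v_P)^2\le C$.

\emph{Step 3: the shift hardly changes the law.} Let $\Psi=\chi_Pe^{it\chi_P}$ with $t\in[0,1]$. We claim that
\begin{equation}\label{eq:step3}
\E_P\Psi(\tilde v)=\E_P\Psi(v)+O(n^{-c}/\rho).
\end{equation}
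Split $\Psi$ with a fixed smooth cutoff in $|v|$ that equals one near $E$ and is supported in $(E/2,2E)$. The part away from $E$ has Lipschitz constant $\prec1/\rho$, so \eqref{eq:shift} suffices for it. For the part near $E$, condition on the ratios and integrate with respect to $\tilde s$ instead of $s$. By (F1) and \eqref{eq:shift}, this changes the density by a factor $1+O(n^{-c})$. The resulting error is at most $n^{-c}\E_P|\Psi(v)|$, which proves \eqref{eq:step3}.

\emph{Step 4: the differential equation.} Suppose that $X'\neq0$, and define $\tilde s'$ and $\Omega'$ for $X'$ as in Step 2. By \eqref{eq:g} we have $|\tilde s-\tilde s'|\le n^{-c}|E_n-E_n'|$. Hence $\min(\Omega,\Omega')\le C/(\rho|E_n-E_n'|)\to0$, and so $\Omega\Omega'\le o(1)(\Omega^{3/2}+\Omega'^{3/2})$. With \eqref{eq:step2} and \eqref{eq:Omega} this yields
\begin{equation}\label{eq:step4}
\sum_{P\text{ simple}}\E\bigl[\one_{\mathcal A_P}|\eta_P|\,|X'-X'^{(P)}|\bigr]\to0 .
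\end{equation}
Let $\phi(t)=\E e^{itX+iX'}$. From \eqref{eq:step1} and \eqref{eq:step2}--\eqref{eq:step4} we obtain, uniformly in $t\in[0,1]$,
\[
\phi'(t)=i\sum_{P\text{ simple}}\E\bigl[\chi_P(v_P)e^{it\chi_P(v_P)}\bigr]\;\E\bigl[\one_{\mathcal A_P}e^{itX^{(P)}+iX'^{(P)}}\bigr]+o(1).
\]
The last expectation is $\phi(t)+O(n^{-c})$. Thus $\phi'=\Xi'\phi+o(1)$. Since $|\re\Xi|\le\sum_P\E\chi_P^2\le C$, integration gives \eqref{eq:cf}.

\emph{Step 5: the limit of $\Xi$.} Let $\bar\chi_P$ be obtained from $\chi_P$ by replacing each $\omega_P(v,z_l)$ with $\re\omega_P(v,E_n+i/\rho)$. Then $\sum_P\E\bar\chi_P$ is the centering of $X$. Put $\eps=\rho(|v|-E_n)$. The function $e^{i\chi_P}-1-i\bar\chi_P$ is $O(1/(1+\eps^2))$ for $|v|\in[E/2,2E]$, and its modulus is $\prec\rho^{-2}$ elsewhere. For bounded $\eps$, the numerator $v^\top K_Pv$ belonging to $W_l$ equals $m_l(x_P/n)+o(1)$. Here $m_l=\varphi_j\varphi_{j'}$ for $W_{jj'}$, and $m_l=1$ for $W_*$. By (F2), Lemma \ref{lem:geo} and dominated convergence, $\Xi(1)-i\sum_P\E\bar\chi_P$ tends to
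\[
\int_\R\int_Q\Bigl[\exp\Bigl(i\re\sum_l\frac{\alpha_lm_l(y)}{\eps-\zeta_l}\Bigr)-1-\frac{i\eps}{1+\eps^2}\re\sum_l\alpha_lm_l(y)\Bigr]\frac{dy}{2^d}\,d\eps .
\]
By Campbell's formula, the centered pair $(W,W_*)(E_n+\zeta/\rho)$ converges in finite-dimensional distributions to $(\cS(\zeta),\sum_i(\eps_i-\zeta)^{-1})$, with symmetric summation. By \eqref{eq:cf}, it is asymptotically independent of the pair at $E_n'$.

\emph{Step 6: conclusion.} The eigenvalue counting functions of $H^\perp$ and $H_0^\perp$ differ by at most $|\sW|$, and $H_0^\perp$ has no spectrum near $E$. Integration by parts over the distant eigenvalues gives
\[
W_*(E_n+\zeta/\rho)=\sum_{\mu\in\operatorname{spec}H^\perp,\ |\mu-E|\le\delta_0}\frac1{\rho(\mu-E_n)-\zeta}+a_n+O(|\sW|/\rho^2),
\]
with $a_n$ real and independent of $\zeta$. So, up to $o(1)$, this too is a Herglotz function. For random Herglotz functions, finite-dimensional convergence implies convergence in distribution in the locally uniform topology, by Montel's theorem. This in turn implies vague convergence of the representing measures, see \cite{AW}.
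\end{proof}

\begin{remark}\label{rem:real}
By Skorokhod's theorem we may take the convergence in Proposition \ref{prop:poisson} to be almost sure. Near a real point outside $\{\eps_i\}$, the function $S_{E_n}$ then eventually has no pole. By the Herglotz representation, $S_{E_n}\to\cS$ locally uniformly on $\C\setminus\{\eps_i\}$. Near each $\eps_i$ it eventually has at most one pole.
\end{remark}

\section{Proof of Theorem \ref{thm1}}\label{sec:main}
Let $\vartheta_1(\lambda)\le\dots\le\vartheta_r(\lambda)$ be the eigenvalues of $\Theta(\lambda)=\lambda-\Lambda+\Delta D(\lambda)$. By \eqref{eq:D} and the intermediate value theorem there are $E_{n,j}\to E$ with $\vartheta_j(E_{n,j})=0$. Moreover,
\begin{equation}\label{eq:h}
h(\lambda+\zeta/\rho)=\Theta(\lambda)+\zeta/\rho+\Delta S_\lambda(\zeta),\qquad\vartheta_j(E_{n,j}+y\Delta)=(y+o(1))\Delta,
\end{equation}
the latter locally uniformly in $y$. Let $\Pi$ be the orthogonal projection onto $\mathcal U$. Recall that $\kappa\sim Cq_n^2$.

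\paragraph{Part (i): $\kappa\to0$.} By Remark \ref{rem:real}, whp the following holds for each $j$ and all real $|\zeta|\le\sqrt\kappa$. The point $E_{n,j}+\zeta/\rho$ is not an eigenvalue of $H^\perp$, and $|S_{E_{n,j}}(\zeta)|+|S'_{E_{n,j}}(\zeta)|\le\kappa^{-1/4}$. The $j$th eigenvalue of $\rho h(E_{n,j}+\zeta/\rho)$ is then $\zeta+O(\kappa^{3/4})$. So it vanishes at some energy $\mu_j$ in this window.

For $\xi\in\R^r$ put $u=\sum_i\xi_iu_i$. The map $\xi\mapsto u-G(\mu_j)Hu$ is a bijection from $\ker h(\mu_j)$ onto $\ker(H-\mu_j)$. The image of $\xi$ has squared norm $\xi^\top h'(\mu_j)\xi=(1+O(\kappa^{3/4}))\|u\|^2$. If $k$ of the numbers $\mu_j$ coincide, the kernel there has dimension at least $k$. We thus obtain $r$ orthonormal eigenvectors $\psi$ of $H$ with $\|\Pi\psi\|\to1$. Lemma \ref{lem:hom} completes the proof.

\paragraph{Part (ii): $\kappa\to\infty$.} For $L>0$ let
\[
\varrho(\lambda)=-\frac1\pi\im\tr h(\lambda+iL/\rho)^{-1}=\frac1\pi\sum_k\|\Pi\psi_k^{(n)}\|^2\frac{L/\rho}{(\lambda-n^2\lambda_k^{(n)})^2+(L/\rho)^2}.
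\]
Its integral equals $r$. We let first $n\to\infty$ and then $L\to\infty$. For $\lambda=E_{n,j}+y\Delta$ with $y$ fixed, Proposition \ref{prop:poisson} gives $S_\lambda(iL)\to i\pi$ in probability. So, by \eqref{eq:h},
\[
\Delta\varrho(\lambda)-\sum_{j'=1}^r\frac1{(\vartheta_{j'}(\lambda)/\Delta)^2+\pi^2}\to0\quad\text{in probability}.
\]
The sum is at most $r/\pi^2$. Integrate over the union of the intervals $|\lambda-E_{n,j}|\le L'\Delta$, using bounded convergence and \eqref{eq:h}. This gives
\[
\E\int\varrho\,\one_{\{\Delta\varrho\le r\}}\,d\lambda\ge r\int_{-L'}^{L'}\frac{dy}{y^2+\pi^2}-o(1).
\]
As $L'$ is arbitrary, $\E\int\varrho\one_{\{\Delta\varrho>r\}}\,d\lambda\to0$.

Suppose that a unit eigenvector has $\|\Pi\psi\|^2\ge\varepsilon$. Within distance $L/\rho$ of its eigenvalue we then have $\Delta\varrho\ge\varepsilon\kappa/(2\pi L)>r$ for large $n$. The integral of $\varrho$ over that interval is at least $\varepsilon/2$. Hence the probability that such an eigenvector exists tends to zero. This proves the first claim when $f$ is a homogenized eigenfunction. For general $f$ it follows by approximation in $L^2(Q)$.

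If $n^2\lambda_k^{(n)}\le K$, then $f_n=\sqrt N\psi_k^{(n)}\one_\sD$ satisfies $\En(f_n)\le K$. By the first claim and $|\sI|=o(N)$, any such sequence converges weakly to zero. By the compactness property it converges strongly. The bound on $|\sI|$ is part of Lemma \ref{lem:geo}.\qed

\section{Asymptotics of the overlaps}\label{sec:overlaps}
Now let $r=1$ and $E_n=E_{n,1}$. By the \emph{weights} of a scalar meromorphic Herglotz function we mean the reciprocals of its derivative at its zeros. By \eqref{eq:schur}, the weights $p_k$ of $h$ are the atoms of the spectral measure of $H$ at $u_1$. Matching them with the overlaps by eigenvalue, we have
\[
\sum_k|p_k-p_k^{(n)}|\le C\|u_1-\varphi^{(n)}\|\to0.
\]
In particular, the indices with $|p_k^{(n)}/p_k-1|>\varepsilon$ carry vanishing mass. So it suffices to prove Theorem \ref{thm2} for the $p_k$. Since $E$ is simple, $\varphi$ is a product of sines. The mean of $|\varphi|$ over $Q$ is therefore $\bar\varphi=(2\sqrt2/\pi)^d$.

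\begin{lem}\label{lem:zeros}
Let $f_n,f$ be scalar meromorphic Herglotz functions that are real on $\R$, with $f$ nonconstant and $f_n\to f$ on $\C_+$. Suppose that, for large $n$, $f_n$ has no pole near any given regular point of $f$, and at most one pole near any given pole of $f$. Then the zeros of $f_n$ converge locally to those of $f$, one to one and together with their weights.
\end{lem}
\begin{proof}
As in Remark \ref{rem:real}, the convergence is locally uniform away from the poles of $f$. All zeros and poles are real and simple. Hurwitz's theorem gives the claim away from the poles. On a small circle around a pole of $f$, the winding number of $f_n$ is eventually $-1$. Since $f_n$ has at most one pole inside, it has no zero there.
\end{proof}

If the weights of $f_n$ and those of $f$ both sum to one, the lemma implies that their decreasing rearrangements converge in $\ell^1$. The limit law is identified by the next statement, which we prove in the appendix.

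\begin{prop}\label{prop:AP}
Let $\nu\ne0$ be a finite absolutely continuous measure on a bounded subset of $(0,\infty)$. Let $(\eps_i,c_i)$ be a Poisson process with intensity $d\eps\,\nu(dc)$. Then the weights of $\zeta+\lim_L\sum_{|\eps_i|\le L}c_i/(\eps_i-\zeta)$ sum to one. Their decreasing rearrangement has law $\mathrm{AP}_t$ with $t=\sqrt{2\pi}\int\sqrt c\,d\nu$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm2}]
(i) Here $\kappa\to\kappa_\infty\in(0,\infty)$. The function $\rho h(E_n+\zeta/\rho)=\zeta+\kappa S_{E_n}(\zeta)$ has the same weights as $h$, and it converges to $\zeta+\kappa_\infty\cS(\zeta)$. Apply Remark \ref{rem:real}, Lemma \ref{lem:zeros} and Proposition \ref{prop:AP}, with $\nu$ the law of $\kappa_\infty\varphi^2$. The resulting time is $\sqrt{2\pi\kappa_\infty}\,\bar\varphi=t$.

(ii) Put $y_k=(n^2\lambda_k^{(n)}-E_n)/\Delta$ and $\mu_n=\sum_kp_k\delta_{(y_k,\kappa p_k)}$. We show that $\mu_n$ converges in probability to the law $\mu$ of $(-\cS(0),1/\cS'(0))$.

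Let $f$ be continuous with values in $[0,1]$. Let $\beta\ge0$ be continuous, with compact support and integral one. Then $\mu_n(f)=\int I_n(y)\,dy$, where
\[
I_n(y)=\sum_k\kappa p_k\,\beta(\kappa(y_k-y))\,f(y_k,\kappa p_k).
\]
The numbers $\kappa(y_k-y)$ and $\kappa p_k$ are the zeros and weights of
\[
\Delta^{-1}h(E_n+y\Delta+\zeta/\rho)=y+o(1)+\zeta/\kappa+S_{E_n+y\Delta}(\zeta).
\]
By Proposition \ref{prop:poisson} and Lemma \ref{lem:zeros}, $I_n(y)$ converges in distribution to
\[
I(y)=\sum_{\zeta:\,\cS(\zeta)=-y}\frac{\beta(\zeta)}{\cS'(\zeta)}f\bigl(y,1/\cS'(\zeta)\bigr).
\]
The limits for $y\ne y'$ are independent, because $\rho\Delta|y-y'|\to\infty$. Substituting $y=-\cS(\zeta)$ and using stationarity, we get
\[
\int\E I(y)\,dy=\int\beta(\zeta)\,\E f\bigl(-\cS(\zeta),1/\cS'(\zeta)\bigr)\,d\zeta=\mu(f).
\]
Fatou's lemma now gives $\liminf\E[\mu_n(f_1)\mu_n(f_2)]\ge\mu(f_1)\mu(f_2)$ for $f_1,f_2\in\{f,1-f\}$. The four expectations sum to one, and so do the four lower bounds. Hence all four converge, and $\mu_n(f)\to\mu(f)$ in $L^2$.

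Finally, Campbell's formula gives
\[
\E e^{is\cS(0)}=e^{-\pi|s|}\quad(s\in\R),\qquad\E e^{-s\cS'(0)}=e^{-2\bar\varphi\sqrt{\pi s}}\quad(s>0).
\]
So $\cS(0)$ has density $1/(y^2+\pi^2)$, and $2\pi\bar\varphi^2/\cS'(0)$ has the law of $Z^2$. Since $t_n^2=2\pi\bar\varphi^2\kappa$, the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Fix $a'>0$ and consider the overlaps that exceed $(a'/t_n)^2$. By Theorem \ref{thm2}(ii), their sum tends to $\Pr[|Z|>a']$, and their number divided by $t_n^2$ tends to $\E[Z^{-2};|Z|>a']$. Let $a'$ approach $a$ from either side.
\end{proof}

\appendix
\section{Appendix: the weights of the Poisson model}
We first integrate over finitely many poles and then pass to the Poisson process. For $m\ge1$, positive $c_i$ and distinct real $\eps_i$, write
\begin{equation}\label{eq:finite}
h(z)=z+\sum_{i=1}^m\frac{c_i}{\eps_i-z},\qquad\frac1{h(z)}=\sum_{k=0}^m\frac{p_k}{z-\lambda_k}.
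\end{equation}
The weights $p_k$ are positive and sum to one. Put $s_i=\sum_{j\ne i}c_j/(\eps_j-\eps_i)$ and $h_i=\eps_i+s_i$. We write $dp=dp_1\cdots dp_m$ on the simplex.

\begin{lem}\label{lem:boole}
(a) For almost every $c$ and all symmetric $f\ge0$,
\[
\int_{\R^m}f(p)\,d\eps=\frac{\prod_i\sqrt{c_i}}{m+1}\int f(p)\prod_{k=0}^mp_k^{-3/2}\,dp .
\]
(b) For every $c$ and all $g\ge0$ we have $\int g(h_1,\dots,h_m)\,d\eps\le\int_{\R^m}g(y)\,dy$.
\end{lem}

Part (b), with equality, is a case of the multidimensional Boole identity of Aomoto and Forrester \cite{AF}. We derive both parts from one observation.

\begin{proof}
\emph{Step 1: a Liouville argument.} Let $\mathcal X$ be a smooth complex algebraic variety of pure dimension $m$. Let $\alpha,\beta:\mathcal X\to\C^m$ be regular maps with $|\alpha|\le C(1+|\beta|)$. Outside a hypersurface, $\beta$ is a finite unramified covering. There
\[
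J(y)=\sum_{\beta^{-1}(y)}\det(\partial\alpha/\partial\beta)
\]
is holomorphic. We claim that $J$ is constant. Almost every point has a bounded number of preimages under $\alpha$. So the Cauchy--Schwarz inequality and a change of variables give $\int_{|y|\le L}|J|^2\le CL^{2m}$ for $L\ge1$. A locally square integrable holomorphic function extends across a hypersurface, so $J$ is entire. By the mean value inequality it is bounded, and hence constant.

\emph{Step 2: proof of (b).} Let $\mathcal X$ be the set of $\eps\in\C^m$ with distinct entries, and take $\alpha=\eps$ and $\beta=(h_i)_i$. Link two entries if their distance is at most one. Each resulting cluster $I$ has diameter at most $m$ and satisfies $\sum_Ic_ih_i=\sum_Ic_i\eps_i+O(1)$. Thus $|\alpha|\le C(1+|\beta|)$. The identity
\[
\sum_ic_i\im\eps_i\,\im h_i=\sum_ic_i(\im\eps_i)^2+\sum_{i<j}c_ic_j\frac{(\im(\eps_i-\eps_j))^2}{|\eps_i-\eps_j|^2}
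\]
shows that real points have only real preimages. At these, $(c_i\,\partial h_i/\partial\eps_j)$ is positive definite. So by Step 1, $\beta$ maps Lebesgue measure on $\R^m$ to $J$ times Lebesgue measure. Since $\sum c_ih_i^2\ge\sum c_i\eps_i^2-\sum_{i\ne j}c_ic_j$, comparing large ellipsoids gives $J\le1$.

\emph{Step 3: fixed weights.} Fix $p$. The vector $x=(\sqrt{p_k}\lambda_k)_k$ lies in the hyperplane orthogonal to $\sqrt p$, and it determines the $c_i$ up to order. We claim that for symmetric $g\ge0$
\begin{equation}\label{eq:fixedp}
\int g(c)\,dx=\int_{\R^m}g(b_1^2,\dots,b_m^2)\,db .
\end{equation}

Consider the complex triples $(\lambda,\eps,b)$ that satisfy \eqref{eq:finite} with $c_i=b_i^2\ne0$ and with all $\lambda_k,\eps_i$ distinct. They form a $2^mm!$-sheeted unramified covering of a Zariski open subset of the complexified hyperplane. Put $O_{k0}=\sqrt{p_k}$ and $O_{ki}=\sqrt{p_k}\,b_i/(\lambda_k-\eps_i)$. The rows of $O$ are eigenvectors of the symmetric matrix
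\[
\mathsf M=\begin{pmatrix}0&b^\top\\b&\operatorname{diag}\eps\end{pmatrix},
\]
with squares $p_kh'(\lambda_k)=1$. Hence $O^\top O=1$ and $\mathsf M=O^\top\operatorname{diag}(\lambda)O$. Let $\mathcal X$ be the half of the covering on which $\det O=1$. Take $\alpha=x$ and $\beta=b$.

We have $|\lambda|\le C|b|$ on $\mathcal X$. Otherwise, by homogeneity, there is a sequence with $|\lambda|=1$ and $b\to0$. A limit point satisfies $\sum_kp_k/(z-\lambda_k)=1/z$. As the $p_k$ are positive, this forces $\lambda=0$, a contradiction.

Next let $b$ be real. The equations $\lambda_k=\sum_ic_i/(\lambda_k-\eps_i)$ and $\sum_kp_k/(\lambda_k-\eps_i)=0$ give
\[
\sum_kp_k(\im\lambda_k)^2=-\sum_{k,i}p_kc_i\frac{(\im(\lambda_k-\eps_i))^2}{|\lambda_k-\eps_i|^2}.
\]
So all preimages of $b$ are real.

It remains to determine the sign of the Jacobian. The forms $\omega_i=(O^\top dx)_i$, $1\le i\le m$, multiply to the volume form of the hyperplane. The matrix $\mathsf A=O^\top dO$ is antisymmetric, its row and column $0$ vanish, and
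\[
d\mathsf M=O^\top\operatorname{diag}(d\lambda)O+\mathsf M\mathsf A-\mathsf A\mathsf M.
\]
For distinct $i,j\ge1$, the $(i,j)$ entry of this identity and partial fractions give $\mathsf A_{ji}=(b_j\omega_i-b_i\omega_j)/(\eps_i-\eps_j)^2$. The $(0,i)$ entry then gives
\[
db_i=\omega_i+\sum_{j\ne i}\frac{b_j(b_j\omega_i-b_i\omega_j)}{(\eps_i-\eps_j)^2}.
\]
At real points the matrix of this linear map is positive definite. So all terms of $J$ are positive there, and Step 1 proves \eqref{eq:fixedp} up to a constant factor. Expanding \eqref{eq:finite} at infinity gives $\sum x_k^2=\sum b_i^2$. Hence the factor is one.

\emph{Step 4: proof of (a).} Allow a constant term $-a$ in $h$, so that $a=\sum p_k\lambda_k$. Then $(a,\eps,c)\leftrightarrow(\lambda,p)$ is a bijection between increasingly ordered configurations. Let $\mathsf V$ denote the modulus of the Vandermonde determinant. As in \cite{And}, comparing the coefficients of $\prod(z-\lambda_k)$ and of $\prod(z-\eps_i)$ gives
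\[
\mathsf V(\eps)\,da\,dc=\mathsf V(\lambda)\,d\lambda\ \text{ at fixed }\eps,\qquad\mathsf V(\lambda)\,dp=\mathsf V(\eps)\,d\eps\ \text{ at fixed }\lambda .
\]
Moreover $\mathsf V(\eps)^2\prod c_i=\prod_{k,i}|\lambda_k-\eps_i|=\mathsf V(\lambda)^2\prod p_k$. With $x_k=\sqrt{p_k}(\lambda_k-a)$ we obtain
\[
\frac{da\,dc\,d\eps}{\prod c_i}=\frac{d\lambda\,dp}{\prod p_k}=\frac{da\,dx\,dp}{\prod p_k^{3/2}} .
\]
Integrate $f(p)g(c)\one_{[0,1]}(a)$ against both sides. Dropping the order contributes the factors $1/m!$ on the left and $1/(m+1)!$ on the right. The right side of \eqref{eq:fixedp} equals $\int g(c)\prod c_i^{-1/2}dc$. Since $g$ is arbitrary, (a) follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:AP}]
Let $h_\infty$ be the function in the proposition. The mean of $\im h_\infty(iL)-L$ does not depend on $L$, so $h_\infty(iL)/(iL)\to1$. Hence $-1/h_\infty$ is the Stieltjes transform of an atomic probability measure, and the weights sum to one.

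We will thin the process twice, with retention probabilities that are even in $\eps$ and tend to one. Under such a thinning, the sum over the deleted points has vanishing mean and variance at each $\zeta\in\C_+$. By Lemma \ref{lem:zeros}, the ranked weights then converge in probability in $\ell^1$. Deleting the small marks in this way, we may assume that $\nu$ has compact support in $(0,\infty)$.

Now retain each point with probability $e^{-\delta\eps^2/c}$ and let $\delta\downarrow0$. The number $m$ of retained points is Poisson with mean $t/\sqrt{2\delta}$. Given $m$ and the marks, the $\eps_i$ are independent centered normal variables with variances $c_i/(2\delta)$. In the notation of \eqref{eq:finite}, put
\[
L_\delta=\exp\Bigl(\delta\Bigl[(m+1)^2+\sum_i\eps_i^2/c_i-\sum_k1/p_k\Bigr]\Bigr).
\]

\emph{The tilted law.} The densities $f_a(p)=a(2\pi p^3)^{-1/2}e^{-a^2/(2p)}$ form a convolution semigroup. So Lemma \ref{lem:boole}(a) gives $\E[L_\delta\mid m,c]=1$. It also shows that under $\mathbb Q=L_\delta\Pr$, given $m$, the randomly ordered weights have density $\prod_kf_a(p_k)/f_{(m+1)a}(1)$ with $a=\sqrt{2\delta}$. The first $j$ weights in size-biased order then have density
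\[
\frac{(m+1)!}{(m+1-j)!}\prod_{k=1}^j\frac{p_kf_a(p_k)}{1-p_1-\dots-p_{k-1}}\cdot\frac{f_{(m+1-j)a}(1-p_1-\dots-p_j)}{f_{(m+1)a}(1)} .
\]
Since $ma\to t$, this converges to
\[
\prod_{k=1}^j\frac{t\,(2\pi p_k)^{-1/2}}{1-p_1-\dots-p_{k-1}}\cdot\frac{f_t(1-p_1-\dots-p_j)}{f_t(1)} .
\]
This is the density of the first $j$ terms in Definition \ref{def:AP}, as a change of variables shows; see \cite{AP}. By Scheff\'e's lemma, the ranked weights converge under $\mathbb Q$ to $\mathrm{AP}_t$. It remains to remove the tilt.

\emph{Uniform integrability.} Summing the residues of $h'^2/h$ gives
\begin{equation}\label{eq:sum}
\sum_k\frac1{p_k}=1+3m+\sum_i\frac{h_i^2}{c_i}+3I,\qquad I=\sum_{i\ne j}\frac{c_j}{(\eps_i-\eps_j)^2}.
\end{equation}
Thus $\log L_\delta=\delta((m+1)^2-I_0-I_2)$, where
\[
I_0=1+3m+2\sum_i\eps_is_i/c_i,\qquad I_2=\sum_is_i^2/c_i+3I
\]
are homogeneous in $\eps$ of degrees $0$ and $-2$. The terms with three distinct indices cancel in $\sum_ic_is_i^2$. Hence this sum equals $\sum_{i\ne j}c_ic_j^2/(\eps_i-\eps_j)^2$, and $I_2\le CI$.

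By \eqref{eq:sum} and Lemma \ref{lem:boole}(b) we have $\E_{\mathbb Q}[e^{3\delta I}\mid m,c]\le e^{\delta m^2}$. So $\delta I_2$ is tight under $\mathbb Q$. By homogeneity, $L_\delta^2e^{-2\delta I_2}$ is $L_{2\delta}$ evaluated at $\eps/\sqrt2$. Therefore $\E_{\mathbb Q}[L_\delta e^{-2\delta I_2}]=1$. It follows that $L_\delta$ is tight under $\mathbb Q$, which means that it is uniformly integrable under $\Pr$.

\emph{Asymptotic independence.} Under $\Pr$ the variable $\delta I_2$ is also tight, because the mean of $\sum_{i\ne j}\min(1,\delta(\eps_i-\eps_j)^{-2})$ is bounded. Fix $K$ and delete the points with $|\eps_i|\le K$. This changes $(m+1)^2$ by $O(\delta^{-1/2})$ in probability. The same holds for $I_0$, since each affected pair contributes at most $C(1+K/|\eps_i-\eps_j|)$. Next, $\sqrt{I_2}$ is the Euclidean norm of the vector with entries $s_i/\sqrt{c_i}$ and $\sqrt{3c_j}/(\eps_i-\eps_j)$. The deletion changes this vector by $O(\log(1/\delta))$ in probability. Altogether $\log L_\delta$ changes by $o(1)$.

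After the deletion, $L_\delta$ is independent of the points in $[-K,K]$. By truncation and uniform integrability, $\E[L_\delta Y]\to\E Y$ for every bounded function $Y$ of those points. By approximation in $L^1$, the same holds for every bounded function of the whole Poisson process. Take for $Y$ a bounded continuous function of the ranked weights of $h_\infty$. The ranked weights of the thinned process converge to these in probability, so uniform integrability allows us to substitute them. Hence the ranked weights of $h_\infty$ have the limit law found under $\mathbb Q$, which is $\mathrm{AP}_t$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AM} M.~Aizenman, S.~Molchanov. Localization at large disorder and at extreme energies: an elementary derivation. \emph{Comm. Math. Phys.} 157 (1993).
\bibitem{ASW} M.~Aizenman, M.~Shamis, S.~Warzel. Resonances and partial delocalization on the complete graph. \emph{Ann. Henri Poincar\'e} 16 (2015). arXiv:1405.3951.
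\bibitem{AW} M.~Aizenman, S.~Warzel. On the ubiquity of the Cauchy distribution in spectral problems. \emph{Probab. Theory Related Fields} 163 (2015). arXiv:1312.7769.
\bibitem{AP} D.~Aldous, J.~Pitman. The standard additive coalescent. \emph{Ann. Probab.} 26 (1998).
\bibitem{And} G.~W.~Anderson. A short proof of Selberg's generalized beta formula. \emph{Forum Math.} 3 (1991).
\bibitem{ABDH} S.~Andres, M.~T.~Barlow, J.-D.~Deuschel, B.~M.~Hambly. Invariance principle for the random conductance model. \emph{Probab. Theory Related Fields} 156 (2013).
\bibitem{AF} K.~Aomoto, P.~J.~Forrester. On a Jacobian identity associated with real hyperplane arrangements. \emph{Compositio Math.} 121 (2000).
\bibitem{BKM} O.~Boukhadra, T.~Kumagai, P.~Mathieu. Harnack inequalities and local central limit theorem for the polynomial lower tail random conductance model. \emph{J. Math. Soc. Japan} 67 (2015).
\bibitem{Dub} J.~Dubail, T.~Botzung, J.~Schachenmayer, G.~Pupillo, D.~Hagenm\"uller. Large random arrowhead matrices: multifractality, semi-localization, and protected transport in disordered quantum spins coupled to a cavity. arXiv:2105.08444.
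\bibitem{Fag} A.~Faggionato. Random walks and exclusion processes among random conductances on random infinite clusters: homogenization and hydrodynamic limit. \emph{Electron. J. Probab.} 13 (2008).
\bibitem{Fle1} F.~Flegel. Localization of the principal Dirichlet eigenvector in the heavy-tailed random conductance model. arXiv:1608.02415.
\bibitem{Fle2} F.~Flegel. Eigenvector localization in the heavy-tailed random conductance model. arXiv:1801.05684.
\bibitem{FHS} F.~Flegel, M.~Heida, M.~Slowik. Homogenization theory for the random conductance model with degenerate ergodic weights and unbounded-range jumps. arXiv:1702.02860.
\bibitem{Kes} H.~Kesten. Aspects of first passage percolation. \emph{Lecture Notes in Math.} 1180, Springer, 1986.
\bibitem{KS} D.~Kinderlehrer, G.~Stampacchia. \emph{An Introduction to Variational Inequalities and Their Applications}. Academic Press, 1980.
\bibitem{KGA} H.~Kohler, T.~Guhr, S.~\AA berg. Exact coupling coefficient distribution in the doorway mechanism. arXiv:1001.1420.
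\bibitem{NSS} S.~Neukamm, M.~Sch\"affner, A.~Schl\"omerkemper. Stochastic homogenization of nonconvex discrete energies with degenerate growth. \emph{SIAM J. Math. Anal.} 49 (2017).
\bibitem{Tik} A.~N.~Tikhomirov. On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.} 25 (1980).
\bibitem{Tim} \'A.~Tim\'ar. Boundary-connectivity via graph theory. \emph{Proc. Amer. Math. Soc.} 141 (2013).
\end{thebibliography}
\end{document}
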